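\documentclass{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Entropy of a diffusion from noisy observations]{Estimation of the entropy of the invariant measure of a diffusion below the resolution of the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a scalar diffusion with periodic drift and unit diffusion coefficient, sampled $n$ times with step $\Delta_n$ under Gaussian noise of size $\tau_n$. Known estimators resolve an $\alpha$-H\"older invariant density $\mu$ down to the scale $r_n=\min\{\tau_n,(\tau_n^2\Delta_n)^{1/4}\}$ and miss details of height $r_n^\alpha$. We ask what these details cost when the target is the entropy, or another functional $\int\Phi(\mu)$. With independent data they cost their square. We show that with a diffusion they cost only their cube: for $\alpha\ge2$, we construct an estimator with error $(n\Delta_n)^{-1/2}+r_n^{3\alpha}$, up to a factor $n^{o(1)}$. When $\tau_n^2\le\Delta_n$, this rate is minimax in the same sense for every smooth $\Phi$ outside the span of $1$, $u$ and $1/u$. Inside that span the noise term disappears. The lower bound uses Chow's theorem to build two densities that have the same iterated integrals on every small cell but different entropies.
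\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting}
We observe a latent stationary signal through the deconvolution model
\begin{equation}\label{eq:model}
Y_i=X_{i\Delta_n}+\tau_n\xi_i,\qquad i=0,\dots,n,
\end{equation}
where $\tau_n$ is known and the $\xi_i$ are independent standard Gaussian variables, independent of $X$. The signal solves
\begin{equation}\label{eq:sde}
\mathrm dX_t=\tfrac12(\log\mu)'(X_t)\dd t+\mathrm dW_t,
\end{equation}
where $\mu$ is an unknown positive $1$-periodic function with $\int_0^1\mu=1$. Thus $\mu$ is the invariant density of $X$ modulo $1$. We write $T_n=n\Delta_n$.

Maillet and Szymanski \cite{MS} studied the estimation of the invariant density from such data, for confining drifts on $\R^d$. In dimension one and for an $\alpha$-H\"older density, the noise contributes $r_n^{2\alpha}$ to the quadratic risk of their estimator, where
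\begin{equation}\label{eq:r}
r_n=\begin{cases}\tau_n&\text{if }\tau_n^2\le\Delta_n\quad\text{(small noise)},\\
(\tau_n^2\Delta_n)^{1/4}&\text{if }\tau_n^2>\Delta_n\quad\text{(large noise)}.\end{cases}
\end{equation}
This term comes from ripples in $\mu$ of width $r_n$ and height $r_n^\alpha$.

Our target is a number rather than a function, namely
\[
F(\mu)=\int_0^1\Phi(\mu(x))\dd x,\qquad \Phi\in\mathcal C^\infty(0,\infty).
\]
The main example is the entropy, which up to sign is $\Phi(u)=u\log u$. A ripple of height $r_n^\alpha$ changes it by about $r_n^{2\alpha}$. One would therefore expect a term $r_n^{4\alpha}$ in the quadratic risk, and with independent data such a term is unavoidable. The question of this paper is whether a diffusion allows one to do better: \emph{can the entropy carried by the unresolved details be measured?}

It can. We obtain the term $r_n^{6\alpha}$, and in the small noise case the exponent $6\alpha$ is exact.

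\subsection{Motivation and related work}
For independent data without noise, integral functionals are classically estimated by expanding $\Phi$ around a pilot estimator \cite{BM,Lau}. Under Gaussian noise of fixed size, Butucea \cite{But} showed that the rate for $\int\mu^2$ is the square of the logarithmic rate for $\mu$. Deconvolution with vanishing noise is studied in \cite{Del,EG}. For periodic reversible diffusions observed continuously and without noise, Giordano and Ray \cite{GR} prove semiparametric limit theorems that cover functionals of the invariant measure. We know of no earlier rate for nonlinear functionals in the model \eqref{eq:model}. The closest work is \cite{MS}, from which we take the combination of preaveraging \cite{JLMPV} with Richardson extrapolation over subsampled grids.

The mechanism behind the gain is familiar in physics. Ripples in the potential slow the particle down, and the effective diffusivity of \eqref{eq:sde} is $(\int1/\mu)^{-1}$ \cite{LJ}. This slowdown has been related to entropy for rugged landscapes \cite{SB}. In statistics, subsampled estimators are known to converge to homogenized coefficients \cite{PS}, and the scale function is known to be recoverable from low-frequency data \cite{GHR}.

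These facts suggest that noisy data reveal local averages of $1/\mu$ as well as those of $\mu$. The three functions $1$, $u$, $1/u$ match any $\Phi$ to second order, which leaves a cubic remainder. Two difficulties stand in the way of a theorem. First, local averages of $1/\mu$ are not directly observable, and they are needed with cubic accuracy. Second, for optimality, one must show that the corrections to homogenization, of whatever order, do not reveal the cubic term.

\subsection{Contributions}
\begin{itemize}
\item \textbf{An estimator with cubic bias.} For every $\alpha\ge2$ and in both noise regimes, we attain the quadratic risk $n^{o(1)}(T_n^{-1}+r_n^{6\alpha})$ (Theorem~\ref{th:upper}). The estimator correlates the present position with the distant past and future, and uses a different preaveraging window at each spatial frequency.

\item \textbf{A matching lower bound and a single exception.} In the small noise case this risk is minimax up to $n^{o(1)}$, unless $\Phi$ is a linear combination of $1$, $u$ and $1/u$ (Theorem~\ref{th:lower}). In particular, among the nontrivial power functionals $\int\mu^\gamma$, only $\gamma=-1$ has no noise term. In the large noise case our bounds match only when $T_n^{-1}$ dominates.

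\item \textbf{A criterion for indistinguishability.} If $(1,\mu,1/\mu)$ has the same iterated integrals on every small cell for two densities, then the noisy data cannot separate them (Proposition~\ref{prop:tv}). Such pairs are supplied by a classical accessibility argument from control theory \cite{Kre}.
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:model} fixes the framework. Section~\ref{sec:structure} describes what the dynamics reveal and what they hide. The estimator is built in Section~\ref{sec:estimation}, and the rates are stated in Section~\ref{sec:rates}. Section~\ref{sec:comments} discusses their scope. The proofs are in the appendices.

\section{Statistical and Probabilistic framework}\label{sec:model}

\subsection{Notation}
Integrals without a domain are over $[0,1]$. We write $\mathcal C^s$ for the H\"older space of $1$-periodic functions, with $s$ continuous derivatives when $s$ is an integer. Constants in $\lesssim$ and $O(\cdot)$ never depend on $n$ or on the density within its class.

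Fix an even smooth function $\omega$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Let $\Pi_J$ multiply the $k$-th Fourier coefficient by $\omega(k/J)$. These operators are uniformly bounded on each $\mathcal C^s$, and
\[
\|g-\Pi_Jg\|_\infty\lesssim J^{-s}\|g\|_{\mathcal C^s},\qquad s\ge0 .
\]
We often use Bernstein's inequality $\|g'\|_\infty\le2\pi J\|g\|_\infty$ for trigonometric polynomials of degree at most $J$.

\subsection{The probabilistic diffusion model}
\begin{definition}[Model class]
For $\alpha\ge2$ and $L>1$, let $\Sigma(\alpha,L)$ be the set of $\mu\in\mathcal C^\alpha$ with $\int\mu=1$, $\mu\ge1/L$ and $\|\mu\|_{\mathcal C^\alpha}\le L$.
\end{definition}

Under $\mathbb P_\mu$, the real-valued process $X$ solves \eqref{eq:sde} and $X_0$ has density $\mu$ on $[0,1)$. Then $X$ modulo $1$ is stationary and reversible. All our statistics are invariant under a common integer shift of the observations, so we may use a two-sided stationary version to compute their laws.

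The drift is uniformly bounded. Hence the transition density $p_t^\circ$ on the circle is bounded above and below at $t=1$, and Doeblin's argument gives
\begin{equation}\label{eq:mix}
\sup_{x,y}|p_t^\circ(x,y)/\mu(y)-1|\lesssim e^{-ct},\qquad t\ge1.
\end{equation}

\subsection{The statistical model}
We work in the polynomial regimes
\[
\Delta_n=n^{-\theta},\qquad\tau_n=n^{-\kappa},\qquad 0\le\theta<1,\quad\kappa\ge0,\quad\theta+\kappa>0.
\]
They include a fixed noise level ($\kappa=0$) and a fixed sampling step ($\theta=0$). Besides \eqref{eq:r}, we use the scale
\[
\ell_n=\min(\tau_n,\Delta_n^{1/2}),
\]
which equals $r_n$ in the small noise case. The minimax risk is
\[
\mathcal R_n=\inf_{\wh F}\sup_{\mu\in\Sigma(\alpha,L)}\E_\mu\big[(\wh F-F(\mu))^2\big],
\]
where $\wh F$ ranges over measurable functions of $Y_0,\dots,Y_n$.

\begin{definition}
We call $\Phi$ \emph{exceptional} if it is a linear combination of $1$, $u$ and $1/u$. Equivalently, $(u^3\Phi''(u))'\equiv0$.
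\end{definition}

\section{Probabilistic Structure of the Unresolved Scales}\label{sec:structure}

\subsection{What the dynamics reveal}
Let $Z_\mu=\int1/\mu$. Define the periodic corrector $\chi_\mu$ and the scale function $S_\mu$ by
\[
S_\mu(x)=x+\chi_\mu(x),\qquad S_\mu'=\frac1{Z_\mu\,\mu},\qquad\int\chi_\mu\,\mu=0.
\]
The following standard facts show that both $\chi_\mu$ and $Z_\mu$ appear in long increments, which the noise hardly affects.

\begin{lemma}\label{lem:long}
Uniformly over $\mu\in\Sigma(\alpha,L)$, $x\in\R$ and $t\ge1$,
\[
\E[X_t\mid X_0=x]=S_\mu(x)+O(e^{-ct}),\qquad
\E_\mu[(X_t-X_0)^2]=\frac t{Z_\mu}+2\int\chi_\mu^2\,\mu+O(e^{-ct}).
\]
\end{lemma}

The past and the future are independent given the present, so each can supply one factor $\chi_\mu$. We therefore have access to integrals against $\mu$, $\chi_\mu\mu$ and $\chi_\mu^2\mu$. These three suffice.

\begin{proposition}[Expansion with cubic remainder]\label{prop:expansion}
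Let $\mu,\nu\in\Sigma(\alpha,L')$ for some $L'$. Set $\psi=\frac12\nu^3\Phi''(\nu)$,
\[
g_0=\Phi'(\nu)+\tfrac12\nu\Phi''(\nu),\qquad g_1=\psi'S_\nu',\qquad g_2=\frac{(\nu\psi')'}{2\nu},
\]
and $I_j=\int g_j\,(\chi_\mu-\chi_\nu)^j\mu$. Then
\begin{equation}\label{eq:expansion}
F(\mu)=\int\big(\Phi(\nu)-\nu\Phi'(\nu)-\nu^2\Phi''(\nu)\big)+Z_\mu\int\psi S_\nu'+I_0+Z_\mu^2(I_2-I_1)+O(\|\mu-\nu\|_\infty^3).
\end{equation}
\end{proposition}

\subsection{What the dynamics hide}
The \emph{signature of level $q$} of a bounded function $(f_1,f_2,f_3)$ on an interval is the family of iterated integrals
\[
\int_{x_1<\dots<x_l}f_{i_1}(x_1)\cdots f_{i_l}(x_l)\dd x_1\cdots\mathrm dx_l,\qquad l\le q,
\]
over that interval; see \cite[Chapter 7]{FV}.

\begin{definition}
Two densities $\mu$ and $\wt\mu$ are \emph{$(q,N)$-twins} if $(1,\mu,1/\mu)$ and $(1,\wt\mu,1/\wt\mu)$ have the same signature of level $q$ on every cell $[a/N,(a+1)/N]$, $a\in\Z$.
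\end{definition}

\begin{proposition}[Existence of twins]\label{prop:twins}
Suppose that $\Phi$ is not exceptional. There is $L_0=L_0(\alpha,\Phi)$ with the following property. For each $q$ there is $c>0$ such that, for all large integers $N$, the class $\Sigma(\alpha,L_0)$ contains $(q,N)$-twins with
\[
|F(\mu)-F(\wt\mu)|\ge cN^{-3\alpha}\qquad\text{and}\qquad\|\mu-\wt\mu\|_{L^2}\ge cN^{-\alpha}.
\]
\end{proposition}

\begin{proposition}[Twins are indistinguishable]\label{prop:tv}
Let $\eta>0$ and $N=\lceil n^\eta/\ell_n\rceil$. There is $q$, depending only on $\eta$, such that the total variation distance between the laws of $(Y_0,\dots,Y_n)$ under $\mathbb P_\mu$ and $\mathbb P_{\wt\mu}$ tends to zero, uniformly over $(q,N)$-twins in $\Sigma(\alpha,L)$.
\end{proposition}

\section{Estimation of integral functionals}\label{sec:estimation}

\subsection{Construction of the estimator}
Fix a small $\eta>0$. Let $K$ be the largest power of two not exceeding $\min(n^{-\eta}/r_n,\,T_n^{1/(6\alpha)})$, and put
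\[
M=Kn^{-\eta},\qquad m=\lceil1/\eta\rceil,\qquad H=\lceil(\log n)^2/\Delta_n\rceil,\qquad t_n=H\Delta_n.
\]
We take $\eta$ so small that $M\ge n^\eta$ for large $n$. Averages over $i$ run over $H\le i\le n/3$ for the pilot, and over $2n/3\le i\le n-H$ otherwise.

\medskip
\textbf{Elementary statistics.} Let $1\le J\le K$ and $j\in\{0,1,2\}$, and let $f,\zeta$ be real trigonometric polynomials of degree at most $3J$. To estimate $\int f(\chi_\mu-\zeta)^j\mu$, define
\[
P(y;y_-,y_+)=f(y)\times\begin{cases}1&\text{if }j=0,\\
y_+-y-\zeta(y)&\text{if }j=1,\\
(y_+-y-\zeta(y))(y_--y-\zeta(y))&\text{if }j=2.\end{cases}
\]
We preaverage just enough observations to bring the noise down to $1/J$, and we deconvolve what remains:
\[
p=\lceil\tau_n^2J^2\rceil,\qquad\overline Y_i^{(a)}=\frac1p\sum_{l=0}^{p-1}Y_{i+al},\qquad
P^\sharp=\sum_{k\ge0}\frac1{k!}\Big(-\frac{\tau_n^2}{2p}\Big)^k\partial_y^{2k}P.
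\]
Let $\wh I_{J,j}(f,\zeta)$ be the average over $i$ of the Richardson combination
\begin{equation}\label{eq:U}
\sum_{a=1}^m(-1)^{a-1}\binom ma P^\sharp\big(\overline Y_i^{(a)};Y_{i-H},Y_{i+H}\big).
\end{equation}
Let $1/\wh Z$ be the average over $i$ of $t_n^{-1}\{(Y_{i+H}-Y_{i-H})^2-(Y_{i+H}-Y_i)^2\}$, projected onto $[1/L,1]$.

\medskip
\textbf{The pilot.} Estimate the Fourier coefficients of $\mu$ up to order $M$ by applying $\wh I_{K,0}$ to sines and cosines. This gives an estimator $\check\mu$ of $\Pi_M\mu$. Fix $L'\ge L$ such that $\Pi_M\Sigma(\alpha,L)\subset\Sigma(\alpha,L')$ for large $M$. Let $\nu$ be a measurably chosen nearest point to $\check\mu$, in supremum norm, in the compact set of trigonometric polynomials of degree at most $M$ that belong to $\Sigma(\alpha,L')$.

\medskip
\textbf{Splitting over frequencies.} Take the functions $g_j$ of Proposition~\ref{prop:expansion} for this $\nu$. For $J=1,2,4,\dots,K$, put
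\[
\zeta_J=\Pi_J\chi_\nu,\qquad G_{j,J}(x,z)=\Pi_Jg_j(x)\,(z-\zeta_J(x))^j,
\]
and let $G_{j,1/2}=0$. The identity
\begin{equation}\label{eq:telescope}
G_{j,J}(x,z)-G_{j,J/2}(x,z)=\sum_{k=0}^jf_{j,J,k}(x)\,(z-\zeta_J(x))^k
\end{equation}
defines trigonometric polynomials $f_{j,J,k}$ of degree at most $3J$. We set
\[
\wh I_j=\sum_J\sum_{k\le j}\wh I_{J,k}(f_{j,J,k},\zeta_J).
\]
Finally, $\wh F_n$ is the main term of \eqref{eq:expansion}, with $\wh Z$ and $\wh I_j$ in place of $Z_\mu$ and $I_j$, projected onto a fixed compact interval containing $F(\Sigma(\alpha,L))$.

\subsection{Properties of the estimator}

\begin{proposition}\label{prop:moments}
Let $\mu\in\Sigma(\alpha,L)$, and let $f,\zeta$ be deterministic. If $j\ge1$, assume that $\|\zeta'\|_\infty\lesssim1$ and $\|\zeta-\chi_\mu\|_\infty\lesssim1/J$. Then, for every $s\ge2$,
\begin{align}
\Big|\E_\mu\wh I_{J,j}(f,\zeta)-\int f(\chi_\mu-\zeta)^j\mu\Big|&\lesssim\|f\|_\infty J^{-j}(J/K^2)^{2\alpha},\label{eq:bias}\\
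\big\|\wh I_{J,j}(f,\zeta)-\E_\mu\wh I_{J,j}(f,\zeta)\big\|_{L^s}&\lesssim\|f\|_\infty(\log n)^5\,T_n^{-1/2}.\label{eq:dev}
\end{align}
Moreover, $\|\wh Z-Z_\mu\|_{L^s}\lesssim(\log n)^3\,T_n^{-1/2}$.
\end{proposition}

The bias \eqref{eq:bias} is much smaller at low frequencies, where the window is shorter. This is what the estimator needs, because the weights $g_j$ are largest at low frequencies.

\section{Upper and lower bounds}\label{sec:rates}

\begin{theorem}[Upper bound]\label{th:upper}
Let $\alpha\ge2$, $L>1$ and $\Phi\in\mathcal C^\infty(0,\infty)$. For every small $\eta>0$ and all large $n$,
\[
\sup_{\mu\in\Sigma(\alpha,L)}\E_\mu\big[(\wh F_n-F(\mu))^2\big]\lesssim n^{12\alpha\eta}\big(T_n^{-1}+r_n^{6\alpha}\big).
\]
If $\Phi$ is exceptional, then $\mathcal R_n\lesssim(\log n)^6\,T_n^{-1}$.
\end{theorem}

\begin{theorem}[Lower bound]\label{th:lower}
Let $\alpha\ge2$. Suppose that $\Phi$ is not exceptional and that $L\ge L_0(\alpha,\Phi)$. For every $\eta>0$ and all large $n$,
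\[
\mathcal R_n\gtrsim T_n^{-1}+n^{-6\alpha\eta}\,\ell_n^{6\alpha}.
\]
\end{theorem}

Letting $\eta$ tend to zero gives the exponents.

\begin{corollary}[Small noise intensity]
Under the assumptions of Theorem~\ref{th:lower}, if $\kappa\ge\theta/2$, then
\[
\lim_{n\to\infty}\frac{-\log\mathcal R_n}{\log n}=\min(1-\theta,\,6\alpha\kappa).
\]
\end{corollary}

\begin{corollary}[Large noise intensity]
Under the same assumptions, if $\kappa<\theta/2$, then all limit points of $-\log\mathcal R_n/\log n$ lie between
\[
\min\big(1-\theta,\tfrac32\alpha(2\kappa+\theta)\big)\qquad\text{and}\qquad\min(1-\theta,\,3\alpha\theta).
\]
In particular, at a fixed noise level, $\mathcal R_n=T_n^{-1}n^{o(1)}$ as soon as $\theta\ge2/(3\alpha+2)$.
\end{corollary}

\section{Concluding remarks}\label{sec:comments}

\subsection*{Comments on the convergence rate}
The gain does not come from a better picture of $\mu$. In the small noise case, Propositions~\ref{prop:twins} and~\ref{prop:tv} give indistinguishable densities at $L^2$ distance of order at least $n^{-\alpha\eta}\tau_n^\alpha$.

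It does require the dynamics. Suppose that the signal is an independent sample from $\mu$, with observations recorded modulo $1$. Take the densities $1$ and $1+cN^{-\alpha}\cos(2\pi Nx)$ with $N=\lceil n^\eta/\tau_n\rceil$. Their noisy versions differ by at most $\exp(-2\pi^2n^{2\eta})$, while their entropies differ by an amount of order $N^{-2\alpha}$. The quadratic risk is then at least $n^{-o(1)}\tau_n^{4\alpha}$. So even with $\Delta_n=1$, a diffusion can be polynomially more informative about its entropy than an independent sample.

\subsection*{Unknown diffusion coefficient}
The gain also requires knowledge of the diffusion coefficient. Multiply the generator by an unknown constant $\sigma^2$ close to $1$, which leaves $\mu$ invariant, and suppose that $\Phi''(1)\ne0$.

In Appendix~\ref{app:twins}, take $\mu_0=1$ and perturb every cell. For the first model, set $\sigma^{-2}=1+\delta\eps^2$ with a small fixed $\delta>0$, and replace $v^2$ by $v^2+\delta$ in the numerator in $g_\eps$. For the second, keep $\sigma=1$. The two endpoint maps still cover a common point. Its preimages give equal signatures for $(1,\mu,\sigma^{-2}/\mu)$ and $(1,\wt\mu,1/\wt\mu)$, with $\int\wt v^2-\int v^2=\delta+O(\eps)$. Appendix~\ref{app:tv} applies with the flux $w=\sigma^2\rho u'$. The functionals now differ at order $\eps^2$, so the risk is at least $n^{-o(1)}\ell_n^{4\alpha}$.

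\subsection*{What remains open}
We have not determined the exponent when $\kappa<\theta/2$ and $\frac32\alpha(2\kappa+\theta)<1-\theta$. There, many observations are made while the particle crosses a cell of width $r_n$, and the proof of Proposition~\ref{prop:tv} does not reach that scale.

Theorem~\ref{th:lower} holds on the torus of any dimension, by taking densities that depend on one coordinate. Our upper bound uses the scale function and is proved only for periodic drifts in dimension one.

\appendix

\section{Proof of Lemma~\ref{lem:long} and Proposition~\ref{prop:expansion}}

\subsection{Proof of Lemma~\ref{lem:long}}
The generator is $u\mapsto(\mu u')'/(2\mu)$. Hence $\mathcal M_t=S_\mu(X_t)-S_\mu(X_0)$ is a martingale, with
\[
\E_\mu\mathcal M_t^2=t\int(S_\mu')^2\mu=t/Z_\mu .
\]
It follows that $\E[X_t\mid X_0=x]=S_\mu(x)-\E[\chi_\mu(X_t)\mid X_0=x]$, and \eqref{eq:mix} gives the first claim.

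Next, $X_t-X_0=\mathcal M_t-\chi_\mu(X_t)+\chi_\mu(X_0)$. The variable $\mathcal M_t$ is orthogonal to $\chi_\mu(X_0)$. It changes sign under time reversal, so it is also orthogonal to $\chi_\mu(X_t)$. The second claim follows from \eqref{eq:mix}.

\subsection{Proof of Proposition~\ref{prop:expansion}}
For $u,v$ in a compact subset of $(0,\infty)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Phi(u)=\Phi(v)+\Phi'(v)(u-v)+\frac{v\Phi''(v)}2\Big(u-2v+\frac{v^2}u\Big)+\gamma(v)(u-v)^3+O(|u-v|^4),
\end{equation}
where
\[
\gamma(v)=\frac{\Phi'''(v)}6+\frac{\Phi''(v)}{2v}=\frac{(v^3\Phi''(v))'}{6v^3}.
\]
With $\eps=\|\mu-\nu\|_\infty$, we deduce that
\[
F(\mu)=\int\big(\Phi(\nu)-\nu\Phi'(\nu)-\nu^2\Phi''(\nu)\big)+I_0+\int\frac\psi\mu+O(\eps^3).
\]
Let $e=\chi_\mu-\chi_\nu$, so that $\|e\|_\infty+\|e'\|_\infty\lesssim\eps$. We use the identity $1=Z_\mu\mu\,(S_\nu'+e')$ twice:
\[
\int\frac\psi\mu=Z_\mu\int\psi S_\nu'-Z_\mu\int\psi'e,\qquad
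\int\psi'e=Z_\mu I_1+Z_\mu\int\psi'ee'\mu.
\]
Since $\alpha\ge2$, the functions $\psi'$ and $g_2$ are bounded. Therefore
\[
\int\psi'ee'\mu=\frac12\int\nu\psi'\,(e^2)'+O(\eps^3)=-\int g_2e^2\nu+O(\eps^3)=-I_2+O(\eps^3).
\]
Combining the last three displays gives \eqref{eq:expansion}.

\section{Proof of Proposition~\ref{prop:twins}}\label{app:twins}

\subsection{One cell}
For $v\in[0,3]$ and $\eps\ge0$, let $g_\eps(v)=(1,\,v,\,v^2/(1+\eps v))$.

\begin{lemma}\label{lem:cell}
For each $q$ there are $c,\eps_0>0$ with the following property. For every $0<\eps\le\eps_0$, there are $v,\wt v\in\mathcal C_c^\infty(0,1)$ with values in $[0,3]$ such that $g_\eps\circ v$ and $g_\eps\circ\wt v$ have the same signature of level $q$, and $\int\wt v^3-\int v^3\ge c$. Each derivative of $v$ and $\wt v$ is bounded uniformly in $\eps$.
\end{lemma}

\begin{proof}
We use the following facts from \cite[Chapter 7]{FV}. Signatures of level $q$ lie in the free nilpotent Lie group $G$ of step $q$, whose Lie algebra $\mathfrak g$ is generated by $\R^3$. A constant $f\in\R^3$ on an interval of length $t$ has signature $\exp(tf)$. Concatenation of intervals corresponds to the product in $G$.

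We work in $G\times\R$ and denote its dimension by $d_*$. The vectors $e(v)=(1,v,v^2,v^3)$, $v\in\{0,1,2,3\}$, span $\R^3\oplus\R$. They therefore generate the Lie algebra $\mathfrak g\oplus\R$.

\medskip\noindent\textit{Step 1: step functions.} We claim that, for some $v_1,\dots,v_{d_*}\in\{0,1,2,3\}$, the endpoint map
\[
E(t)=\exp(t_1e(v_1))\cdots\exp(t_{d_*}e(v_{d_*}))
\]
is a diffeomorphism near some $t^*\in(0,\infty)^{d_*}$. We recall the argument of \cite{Kre}. Suppose that a product of $k<d_*$ factors embeds an open subset of $(0,\infty)^k$ as a submanifold. The four left-invariant fields $e(v)$ cannot all be everywhere tangent to it, since their brackets would then be tangent too. Choose a field that is transversal at some point, and append the corresponding factor with a small positive time. This raises the rank to $k+1$, and the claim follows by induction.

\medskip\noindent\textit{Step 2: perturbation.} Let $\beta\in\mathcal C_c^\infty(0,1)$ with $0\le\beta\le1$. Given $t$, place intervals $[a_i,a_i+t_i]$ end to end, and let $v_t(x)=v_i\,\beta((x-a_i)/t_i)$ on the $i$-th interval. Let $E_{\beta,\eps}(t)\in G\times\R$ consist of the signature of $g_\eps\circ v_t$ and the integral of $v_t^3$.

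Iterated integrals are continuous for the $L^1$ norm. So $E_{\beta,\eps}$ is continuous, and it converges to $E$ uniformly near $t^*$ as $\beta\to1$ in $L^1$ and $\eps\to0$. Fix a small closed ball of radius $2\delta_1$ about $t^*$. Then fix $\beta$ and $\eps_0$ such that $E^{-1}\circ E_{\beta,\eps}$ is within $\delta_1$ of the identity on that ball for all $\eps\le\eps_0$. By Brouwer's theorem, its image contains the ball of radius $\delta_1$.

Thus $E_{\beta,\eps}$ covers a neighbourhood of $E(t^*)=(\mathsf s,z)$ that does not depend on $\eps$. Take preimages of $(\mathsf s,z)$ and $(\mathsf s,z+c')$, for a small fixed $c'>0$. The two profiles have the same length, because the length is a coordinate of $\mathsf s$. Dilating both to $[0,1]$ preserves the equality of their signatures. The derivative bounds hold because $t$ stays in a compact subset of $(0,\infty)^{d_*}$.
\end{proof}

\subsection{Completion of the proof}
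Choose $u_0$ with $\gamma(u_0)\ne0$. Choose a smooth positive periodic density $\mu_0$ that equals $u_0$ on some interval $[0,\delta_0]$, and take $L_0$ such that $\mu_0\in\Sigma(\alpha,L_0/2)$. With $\eps=c_0N^{-\alpha}$ and $N_0=\lfloor\delta_0N\rfloor$, define on $[0,1]$
\[
\mu(x)=c_N\,\mu_0(x)\Big(1+\eps\sum_{a=0}^{N_0-1}v(Nx-a)\Big),
\]
and define $\wt\mu$ in the same way from $\wt v$. The normalizing constant $c_N=1+O(\eps)$ is common to both, since $\int v=\int\wt v$. If $c_0$ is small enough, depending on $q$, both densities belong to $\Sigma(\alpha,L_0)$.

They coincide outside the first $N_0$ cells. On those cells, with $u_1=c_Nu_0$,
\[
\mu=u_1(1+\eps v),\qquad\frac1\mu=\frac1{u_1}\Big(1-\eps v+\eps^2\frac{v^2}{1+\eps v}\Big).
\]
So $(1,\mu,1/\mu)$ is a linear image of $g_\eps(v)$, and the same linear map serves for $\wt\mu$. The densities are therefore twins.

Now expand $\Phi$ about $u_1$ by \eqref{eq:taylor}. The terms in $1$, $u$ and $1/u$ cancel on each cell, which leaves
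\[
F(\wt\mu)-F(\mu)=\frac{N_0}N\gamma(u_1)u_1^3\eps^3\int(\wt v^3-v^3)+O(\eps^4).
\]
This proves the first inequality. The second follows from $c\le\int(\wt v^3-v^3)\le27\|\wt v-v\|_{L^2}$.

\section{Proof of Proposition~\ref{prop:tv}}\label{app:tv}

\subsection{Outline of the proof}
Multiply space by $N$ and time by $N^2$. The cells become $[a,a+1)$, and the sampling step and the noise level become
\[
D=N^2\Delta_n\ge n^{2\eta},\qquad\varsigma=N\tau_n\ge n^\eta.
\]
Let $\rho(x)=\mu(x/N)\in[1/L,L]$. The rescaled process has generator $-A$, where $Au=-(\rho u')'/(2\rho)$ is self-adjoint and nonnegative on $L^2(\R,\rho\dd x)$. Let $p_D$ be its transition density with respect to $\rho\dd x$. A tilde marks the same objects for $\wt\mu$.

We fix a large integer $k$ and take $q=5k$. We shall expand $p_D$ and $\wt p_D$ in iterated integrals, with the same coefficients for both. The two resulting approximate likelihoods will be identical.

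\subsection{The resolvent}
With the flux $w=\rho u'$, the equation $(\lambda+A)u=f$ reads
\[
u'=w/\rho,\qquad w'=2\lambda\rho u-2\rho f.
\]
For $0\le x\le1$, let $\Psi_a(x,\lambda)$ be the fundamental matrix of the homogeneous system on $[a,a+x]$, and let $\psi_a(x,\lambda)$ be its first row. The matrix has determinant $1$, is entire in $\lambda$, and is uniformly bounded for $|\lambda|\le2$. By Picard iteration, the entries of its coefficient of $\lambda^i$ are multiples of iterated integrals of $(\rho,1/\rho)$ over $[a,a+x]$, of length at most $2i+1$. For twins we therefore have
\begin{equation}\label{eq:monodromy}
\sup_a|\Psi_a(1,\lambda)-\wt\Psi_a(1,\lambda)|\lesssim|\lambda|^k,\qquad|\lambda|\le1.
\end{equation}

On $\ell^2(\Z;\mathbb C^2)$, define $(\mathcal T_\lambda z)(a)=z(a+1)-\Psi_a(1,\lambda)z(a)$. Let $\mathsf J=\left(\begin{smallmatrix}0&2\\-2&0\end{smallmatrix}\right)$, so that $\Psi_a^{-1}(0,-2)^\top=\mathsf J\psi_a^\top$. By variation of constants, the values $z(a)=(u(a),w(a))^\top$ satisfy
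\begin{equation}\label{eq:lattice}
(\mathcal T_\lambda z)(a)=\Psi_a(1,\lambda)\,\mathsf J\int_0^1\psi_a(y,\lambda)^\top(f\rho)(a+y)\dd y.
\end{equation}

Let $\Gamma=\{D^{-1}+se^{\pm3\pi i/4}:s\ge0\}$, and let $\Gamma_0$ be the part where $s\le D^{-1/2}$. On $\Gamma$, the spectral theorem gives
\begin{equation}\label{eq:resolvent}
\|(1+A)(\lambda+A)^{-1}\|\lesssim D.
\end{equation}

We claim that $\mathcal T_\lambda$ is invertible for $\lambda\in\Gamma_0$, with $\|\mathcal T_\lambda^{-1}\|\lesssim D$. It is injective, because an element of its kernel yields a function in the domain of $A$ with $(\lambda+A)u=0$.

For surjectivity, note that the entries of $\psi_a(x,\lambda)$ are within $O(|\lambda|)$ of the functions $1$ and $\int_a^{a+x}1/\rho$. The Gram matrix of these two functions is uniformly invertible. Hence every $h\in\ell^2$ is the right-hand side of \eqref{eq:lattice} for some $f$ with $\|f\|_{L^2}\lesssim\|h\|_{\ell^2}$. Let $u=(\lambda+A)^{-1}f$. Sobolev's inequality on each cell and \eqref{eq:resolvent} give
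\[
\|z\|_{\ell^2}\lesssim\|u\|_{L^2}+\|Au\|_{L^2}\lesssim D\|h\|_{\ell^2},
\]
which proves the claim.

For $\lambda\in\Gamma_0$ and $x,y\in[0,1)$, the kernel of $(\lambda+A)^{-1}$ is consequently
\begin{equation}\label{eq:green}
R_\lambda(a+x,b+y)=\psi_a(x,\lambda)\Big[\mathcal T_\lambda^{-1}(a,b)\Psi_b(1,\lambda)+\mathbf 1_{\{a=b,\ y<x\}}\mathrm{Id}\Big]\mathsf J\,\psi_b(y,\lambda)^\top.
\end{equation}

\subsection{The transition density}
In dimension one, $(1+A)^{-1/2}$ is bounded from $L^2$ to $L^\infty$, and by duality from $L^1$ to $L^2$. With \eqref{eq:resolvent}, this gives $\sup|R_\lambda|\lesssim D$ on $\Gamma$. Hence the formula
\[
p_D=\frac1{2\pi i}\int_\Gamma e^{\lambda D}R_\lambda\dd\lambda
\]
holds pointwise, and $\Gamma\setminus\Gamma_0$ contributes $O(e^{-c\sqrt D})$.

The indicator term in \eqref{eq:green} is entire in $\lambda$. For this term we may replace $\Gamma_0$ by the vertical segment joining its endpoints, so it also contributes $O(e^{-c\sqrt D})$.

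On $\Gamma_0$, write $\psi_a(x,\lambda)=\sum_{i<k}\lambda^iU_{a,i}(x)+O(D^{-k/2})$. We obtain, uniformly in all variables,
\begin{equation}\label{eq:heat}
p_D(a+x,b+y)=\sum_{i,j<k}U_{a,i}(x)\,C_{i+j}(a,b)\,U_{b,j}(y)^\top+O(D^{2-k/2}),
\end{equation}
where
\[
C_l(a,b)=\frac1{2\pi i}\int_{\Gamma_0}e^{\lambda D}\lambda^l\,\mathcal T_\lambda^{-1}(a,b)\Psi_b(1,\lambda)\,\mathsf J\dd\lambda.
\]
By \eqref{eq:monodromy}, $\|\mathcal T_\lambda^{-1}-\wt{\mathcal T}_\lambda^{-1}\|\lesssim D^{2-k/2}$ on $\Gamma_0$. Thus \eqref{eq:heat} also holds for $\wt p_D$, with $\wt U$ in place of $U$ and with the \emph{same} matrices $C_l(a,b)$.

\subsection{The likelihood}
Let $\phi_\varsigma$ be the centred Gaussian density with variance $\varsigma^2$. The rescaled observations have density
\[
\mathcal L(y)=\frac1N\int_{\R^{n+1}}\mathbf 1_{[0,N)}(x_0)\prod_{i=1}^np_D(x_{i-1},x_i)\prod_{i=0}^n\phi_\varsigma(y_i-x_i)\rho(x_i)\dd x_i.
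\]
Define a signed function $\mathcal L^*$ by two replacements.
\begin{itemize}
\item Replace $p_D$ by the sum in \eqref{eq:heat} when $|a-b|\le n^2D$, and by zero otherwise. The drift is bounded, so a longer jump has probability $O(n^{-4})$ by Chebyshev's inequality. The $L^1$ error in the arrival point is $O(n^{-4}+n^2D^{3-k/2})$, uniformly in the starting point.
\item Replace $\phi_\varsigma(y-a-x)$, for $x\in[0,1)$, by its Taylor polynomial of degree $k-1$ in $x$. The error in $L^1(\mathrm dy)$ is $O(\varsigma^{-k})$.
\end{itemize}
Choose $k$ in terms of $\eta$ so that both errors are at most $n^{-2}$ for large $n$. Each of the $2n+1$ original factors is a probability kernel. Replacing them one at a time gives
\[
\|\mathcal L-\mathcal L^*\|_{L^1}\le(1+n^{-2})^{2n+1}-1\longrightarrow0.
\]
The same bound holds for $\wt{\mathcal L}$ and $\wt{\mathcal L}^*$.

Now split the integral defining $\mathcal L^*$ according to the cells of $x_0,\dots,x_n$, and expand the sums. Apart from coefficients common to both models, each term is a product of integrals
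\[
\int_0^1\mathsf u(x)\,\mathsf v(x)\,x^l\rho(a+x)\dd x,\qquad l<k,
\]
where $\mathsf u$ and $\mathsf v$ are either $1$ or entries of some $U_{a,i}$ with $i<k$. A product of iterated integrals over $[a,a+x]$ is a sum of iterated integrals, as one sees by ordering all the variables. Each of these cell integrals is therefore a universal linear combination of entries of the signature of $(1,\rho,1/\rho)$ of level $5k$. They agree for twins. Hence $\mathcal L^*=\wt{\mathcal L}^*$, and the proposition follows.

\section{Proof of Proposition~\ref{prop:moments}}\label{app:moments}

By linearity, we may assume that $\|f\|_\infty\le1$.

\subsection{Fluctuations}
By Bernstein's inequality,
\[
|\partial_y^{2k}P|\lesssim(CJ)^{2k}(1+|y_+-y|)(1+|y_--y|).
\]
Since $\tau_n^2J^2/p\le1$, it follows that $|P^\sharp|\lesssim(1+|y_+-y|)(1+|y_--y|)$. Moreover $p\Delta_n\lesssim1$, by \eqref{eq:window} below when $p\ge2$. Thus \eqref{eq:U} involves only indices in $[i-H,i+H]$. As the drift and $\tau_n$ are bounded, its $L^s$ norm is $O(t_n^2)$.

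Cut the range of $i$ into consecutive groups of $3H$ indices. Groups of the same parity depend on time intervals separated by at least $t_n$. By \eqref{eq:mix} and the Markov property, the joint law of their sums is at most $(1+Ce^{-ct_n})^n\le2$ times the product of the marginal laws. The Marcinkiewicz--Zygmund inequality then bounds the $L^s$ norm of the centred average by $Ct_n^2(t_n/T_n)^{1/2}$. This is \eqref{eq:dev}.

The summands defining $1/\wh Z$ have $L^s$ norm $O(t_n)$. By Lemma~\ref{lem:long}, their mean is $1/Z_\mu+O(e^{-ct_n})$, since the noise variances cancel. The same argument gives the bound on $\wh Z$.

\subsection{Reduction of the bias to a short time interval}
The series defining $P^\sharp$ inverts Gaussian convolution on products of polynomials and trigonometric polynomials. Also, $P$ is affine in each of $y_-$ and $y_+$, and the three noise terms are independent. Averaging over the noise therefore turns the $a$-th term of \eqref{eq:U}, at $i=0$, into
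\[
P(\overline X;X_{-t_n},X_{t_n}),\qquad\overline X=\frac1p\sum_{l<p}X_{al\Delta_n}.
\]
Let $h=ap\Delta_n$ if $p\ge2$, and $h=0$ if $p=1$. Condition on the path over $[0,h]$. By the Markov property, reversibility and Lemma~\ref{lem:long}, the expectation of this term equals
\begin{equation}\label{eq:short}
\E_\mu P\big(\overline X;S_\mu(X_0),S_\mu(X_h)\big)+O(e^{-ct_n}).
\end{equation}
The error term is smaller than any power of $n$. If $p=1$, the main term is $\int f(\chi_\mu-\zeta)^j\mu$. The weights in \eqref{eq:U} sum to one, so \eqref{eq:bias} follows in this case.

Suppose now that $p\ge2$. Then $\tau_n>1/K>r_n$, so $r_n^4=\tau_n^2\Delta_n$. Put
\[
\sigma_0=(p\Delta_n)^{1/2},\qquad N_1=K^2/J\ge J,\qquad N_2=n^\eta N_1 .
\]
Since $p\le2\tau_n^2J^2$,
\begin{equation}\label{eq:window}
\sigma_0N_2\le\sqrt2\,n^\eta r_n^2K^2\le\sqrt2\,n^{-\eta}.
\end{equation}

Let $\varphi=\log\mu\in\mathcal C^\alpha$ and $Q=\varphi''/4+(\varphi')^2/8\in\mathcal C^{\alpha-2}$. Let $B$ be a Brownian motion on $[0,1]$, and write $\overline B=p^{-1}\sum_{l<p}B_{l/p}$ and $B^*=1+\sup|B|$. By Girsanov's theorem, It\^o's formula and scaling, the main term of \eqref{eq:short} is $J^{-j}\Xi(\sqrt a\,\sigma_0)$, where
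\[
\Xi(\sigma)=\E\int f(x+\sigma\overline B)\,\Lambda(\bV(x))\dd x.
\]
Here $\Lambda(\bV)$ is $e^{V_0}$, $e^{V_0}V_+$ or $e^{V_0}V_+V_-$ for $j=0,1,2$ respectively, and $\bV$ consists of the relevant components among
\begin{align*}
V_0(x)&=\tfrac12\varphi(x)+\tfrac12\varphi(x+\sigma B_1)-\sigma^2\int_0^1Q(x+\sigma B_u)\dd u,\\
V_+(x)&=J\big(\sigma(B_1-\overline B)+\chi_\mu(x+\sigma B_1)-\zeta(x+\sigma\overline B)\big),\\
V_-(x)&=J\big(-\sigma\overline B+\chi_\mu(x)-\zeta(x+\sigma\overline B)\big).
\end{align*}
The target is $J^{-j}\Xi(0)$. From now on $|\sigma|\le\sqrt m\,\sigma_0$.

\subsection{High frequencies act at second order}
For $i=1,2$, define $\bV_i$ and $\Xi_i$ by applying $\Pi_{N_i}$ to each of $\varphi$, $Q$ and $\chi_\mu$ in these formulas. Since $\chi_\mu\in\mathcal C^{\alpha+1}$,
\[
\|\bV-\bV_i\|_\infty\lesssim N_i^{-\alpha}+\sigma^2N_i^{2-\alpha}+JN_i^{-\alpha-1}\lesssim N_1^{-\alpha}.
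\]
The first component of each of $\bV,\bV_1,\bV_2$ is bounded. The other components are $O(B^*)$, by the assumptions on $\zeta$ and because $J|\sigma|\lesssim1$. Therefore
\begin{equation}\label{eq:second}
\Lambda(\bV)-\Lambda(\bV_2)=\nabla\Lambda(\bV_1)\cdot(\bV-\bV_2)+O\big(N_1^{-2\alpha}(B^*)^2\big).
\end{equation}

Fix the path $B$ and let $G(x)=f(x+\sigma\overline B)\nabla\Lambda(\bV_1(x))$. Both $f$ and $\bV_1$ are trigonometric polynomials of degree $O(N_1)$. Hence $\|G\|_{\mathcal C^l}\lesssim N_1^l(B^*)^2$ for every $l$. The function $\bV-\bV_2$ has no frequency in $[-N_2/2,N_2/2]$, so
\[
\Big|\int G\cdot(\bV-\bV_2)\Big|=\Big|\int(G-\Pi_{N_2/2}G)\cdot(\bV-\bV_2)\Big|\lesssim n^{-l\eta}(B^*)^2.
\]
Take $l=m$, and note that $n^{-1}\le K^{-4\alpha}\le N_1^{-2\alpha}$. With \eqref{eq:second}, this gives $\Xi(\sigma)=\Xi_2(\sigma)+O(N_1^{-2\alpha})$, including at $\sigma=0$.

\subsection{Richardson extrapolation}
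The function $\Xi_2$ is even, because $B$ and $-B$ have the same law. By Bernstein's inequality, each derivative in $\sigma$ of its integrand costs at most a factor $CN_2B^*$. Hence $|\Xi_2^{(2m)}|\lesssim N_2^{2m}$. By \eqref{eq:window}, $\Xi_2$ is a polynomial of degree less than $m$ in $\sigma^2$, up to an error $O(n^{-2m\eta})=O(n^{-2})$.

For every polynomial $\pi$ of degree less than $m$, we have $\sum_{a=1}^m(-1)^{a-1}\binom ma\pi(a)=\pi(0)$. Consequently
\[
\sum_{a=1}^m(-1)^{a-1}\binom ma\Xi(\sqrt a\,\sigma_0)=\Xi(0)+O(N_1^{-2\alpha}),
\]
which proves \eqref{eq:bias}.

\section{Proof of the results of Section~\ref{sec:rates}}

\subsection{Proof of Theorem~\ref{th:upper}}
By \eqref{eq:mix}, the joint law of the two parts of the sample, each taken modulo integer shifts, is at most twice the product of their laws. We may therefore treat them as independent, at the cost of a factor two in the risk.

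Put $\eps=M^{-\alpha}$. Since $T_n^{-1/2}\le K^{-3\alpha}$, Proposition~\ref{prop:moments} gives
\[
\big\|\,\|\check\mu-\Pi_M\mu\|_\infty\big\|_{L^s}\lesssim M\big(K^{-2\alpha}+(\log n)^5T_n^{-1/2}\big)\lesssim\eps/M.
\]
By Markov's inequality with $s$ large, $\|\check\mu-\Pi_M\mu\|_\infty\le\eps$ outside an event of probability $O(1/n)$. That event contributes $O(1/n)$ to the risk, because $\wh F_n$ is bounded.

We now condition on a pilot outside that event. Then $\|\nu-\mu\|_\infty\lesssim\eps$, and the remainder in \eqref{eq:expansion} is $O(\eps^3)$. Since $\eps\le M^{-2}\le1/K$, each $\zeta_J$ satisfies the assumptions of Proposition~\ref{prop:moments}.

The functions $\nu,\nu',\nu''$ are bounded trigonometric polynomials of degree at most $M$. So $g_j$ and $\chi_\nu$ have $\mathcal C^l$ norms $O(M^l)$ for every $l$. As $K=Mn^\eta$, this gives
\[
I_j=\int G_{j,K}(x,\chi_\mu(x))\,\mu(x)\dd x+O(1/n).
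\]
Next, $g_j$ is bounded in $\mathcal C^{\alpha-j}$ and $\chi_\nu$ in $\mathcal C^{\alpha+1}$. For $J\ge2$, the coefficients in \eqref{eq:telescope} are
\[
f_{j,J,j}=(\Pi_J-\Pi_{J/2})g_j,\qquad f_{j,J,k}=-\binom jk\Pi_{J/2}g_j\,(\zeta_J-\zeta_{J/2})^{j-k}\quad(k<j).
\]
Hence $\|f_{j,J,k}\|_\infty\lesssim J^{k-\alpha}\le1$, and this bound also holds for $J=1$. Summing \eqref{eq:bias} and \eqref{eq:dev} over dyadic $J\le K$, we get
\[
\|\wh I_j-I_j\|_{L^2}\lesssim\sum_JJ^{-\alpha}\Big(\frac J{K^2}\Big)^{2\alpha}+\frac{(\log n)^6}{\sqrt{T_n}}\lesssim K^{-3\alpha}+\frac{(\log n)^6}{\sqrt{T_n}}.
\]
The quantities $\wh Z$, $Z_\mu$ and $I_j$ are bounded. Together with the bound on $\wh Z-Z_\mu$, this shows that the risk is $O(M^{-6\alpha}+(\log n)^{12}/T_n)$. By the definition of $M$,
\[
M^{-6\alpha}\lesssim n^{12\alpha\eta}(r_n^{6\alpha}+T_n^{-1}),
\]
which proves the first claim.

If $\Phi$ is exceptional, then $F(\mu)$ is an affine function of $Z_\mu$. The second claim follows from the bound on $\wh Z$.

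\subsection{Proof of Theorem~\ref{th:lower}}
We use Le Cam's two-point inequality
\[
\mathcal R_n\ge\tfrac18\,(F(\mu)-F(\wt\mu))^2\,(1-\mathrm{TV}),
\]
where $\mathrm{TV}$ is the total variation distance between the two laws of the data. Take $N$ and $q$ from Proposition~\ref{prop:tv}, and twins from Proposition~\ref{prop:twins}. This gives $\mathcal R_n\gtrsim N^{-6\alpha}\gtrsim n^{-6\alpha\eta}\ell_n^{6\alpha}$.

For the term $T_n^{-1}$, let $u_0$ and $\mu_0$ be as in Appendix~\ref{app:twins}. Since $\gamma(u_0)\ne0$, the function $\Phi'$ is not constant on any neighbourhood of $u_0$. Adding to $\mu_0$ a small smooth bump of mean zero supported in $(0,\delta_0)$, we obtain a density $\mu_1$ in the interior of the class for which $g=\Phi'(\mu_1)-\int\Phi'(\mu_1)$ is nonzero. Then
\[
F(\mu_1+sg)-F(\mu_1)=s\int g^2+O(s^2).
\]
By Girsanov's theorem, the Kullback--Leibler divergence between the corresponding laws of the whole path on $[0,T_n]$ is $O((1+T_n)s^2)$. It bounds the divergence between the laws of the data. Taking $s=cT_n^{-1/2}$ with $c$ small and applying Pinsker's inequality gives $\mathcal R_n\gtrsim T_n^{-1}$.

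\end{document}
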